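# Nonnegative Solutions of Nuclear Norm Inpainting Problems: Admissible Masks and the Price of Nonnegativity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Common-point algorithms for constrained image inpainting assume that the unconstrained nuclear norm model has an entrywise nonnegative minimizer. We determine the masks for which this holds for all nonnegative data, in the regularized model and in exact completion. We then find the worst-case ratio of the constrained to the unconstrained optimal value, over images with at most $n$ columns for which some unconstrained minimizer has rank at most $r$. The ratio equals $1$ for $r=1$. As $n\to\infty$, it tends to $1/2+2/\pi$ for $r=2$ and to $3/2$ for $r=3$, it equals $(\ln n)/(3\pi)+O(1)$ for $r=4$, and it has exact order $n^{(r-4)/(2r-2)}$ for each fixed $r\ge5$. As an application, we characterize the masks on which an algorithm of Hanjing, Pholasa and Suantai solves the constrained problem for every image.

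**Keywords:** common minimizer; image inpainting; nuclear norm; nonnegative matrix completion; forward-backward algorithm

**MSC:** 15A83; 15A60; 65K05; 90C25

## 1. Introduction

Throughout, $\mathbb R^{m\times n}$ carries the trace inner product, the Frobenius norm $\|\cdot\|_F$ and the nuclear norm $\|\cdot\|_*$. The cone of entrywise nonnegative matrices is $\mathcal C$, and $X^+$ is the projection of $X$ onto $\mathcal C$. A *mask* is a set $\Lambda$ of observed positions, and $\mathcal P_\Lambda$ replaces all other entries by zero.

Given an image $M\in\mathcal C$ and $\tau>0$, the constrained inpainting problem considered by Cui, Tang and Yang [2] is

$$\min_{X\in\mathcal C}F(X),\qquad F(X):=\tfrac12\|\mathcal P_\Lambda(X-M)\|_F^2+\tau\|X\|_*. \tag{1}$$

We also consider exact completion:

$$\min\{\|X\|_*:\ X\in\mathbb R^{m\times n},\ \mathcal P_\Lambda X=\mathcal P_\Lambda M\}. \tag{2}$$

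Hanjing, Pholasa and Suantai [1] treat (1) as a search for a common minimizer of $F$ and the indicator function of $\mathcal C$. Their Algorithm 3 is

$$\begin{aligned}w^k&=z^k+\alpha_k(z^k-z^{k-1}),\\ y^k&=w^k+\beta_k(\mathcal U_{\sigma_k}w^k-w^k),\\ z^{k+1}&=(1-\gamma_k)\,\mathcal U_{\sigma_k}w^k+\gamma_k(y^k)^+,\end{aligned} \tag{3}$$

where $\mathcal U_\sigma X=\operatorname{prox}_{\sigma\tau\|\cdot\|_*}(X-\sigma\mathcal P_\Lambda(X-M))$. Their convergence theorem requires

$$\Theta:=\operatorname{Argmin}F\cap\mathcal C\neq\emptyset, \tag{4}$$

where the minimization is over all real matrices. This hypothesis is not checked for (1) in [1]. It looks plausible, since the data are nonnegative. *For which masks does it always hold, and how far apart can the constrained and unconstrained optimal values be when it fails?*

The closest work on completion concerns other objectives. Barrett, Johnson and Tarazaga [3] and Drew, Johnson, Kilner and McKay [4] studied positive definite, doubly nonnegative and completely positive completion on cycles, with the diagonal prescribed. Kubjas and Metsälampi [5] studied completions of low nonnegative rank. Azuma, Kim and Yamashita [6] gave sufficient conditions for the tightness of conic relaxations of rank-one nonnegative completion. Fawzi and Parrilo [7] studied a nuclear norm with nonnegative factors, which is a stronger restriction than $X\in\mathcal C$.

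The map $X\mapsto X^+$ on low-rank matrices has also been studied. Saul et al. [8] note that a matrix of rank three can have a much larger nuclear norm than its positive part. We need estimates in the opposite direction. The spectrum of the kernel $\langle u,v\rangle^+$ for the uniform measure on a sphere is known, see Bach [9], and the exponent in our upper bounds is the one in the zonoid approximation theorems of Matoušek [10] and Siegel [11]. These results do not give lower bounds for (1), where the unobserved entries may take any nonnegative values.

In this work we answer both questions, which to our knowledge have not been considered before. Theorem 1 classifies the masks. Theorem 2 determines the worst-case ratio of optimal values in every fixed rank, with sharp asymptotic constants up to rank four. Section 4 gives the consequences for (3).

## 2. Preliminaries

A mask $\Lambda$ is the edge set of a bipartite graph $\Gamma$ whose vertices are the rows $i$ and the columns $j$. A *block* is a bridge or a maximal 2-connected subgraph. In $K_{2,q}$ with $q\ge3$, the two vertices of degree $q$ are *hubs* and the others are *spokes*. A *theta graph* consists of three internally disjoint paths with the same two ends.

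**Lemma 1** ([12,13]). *For every matrix $X$,*
$$\|X\|_*=\min\Big\{\tfrac12\sum_v|p_v|^2:\ X_{ij}=\langle p_i,p_j\rangle\Big\},$$
*where $v$ runs over all rows and columns. The minimum is attained in dimension $\operatorname{rank}X$, with $\sum_i|p_i|^2=\sum_j|p_j|^2$. The map $\operatorname{prox}_{\tau\|\cdot\|_*}$ replaces each singular value $s$ by $(s-\tau)^+$.*

A matrix $X$ minimizes $F$ exactly when

$$\tau^{-1}\mathcal P_\Lambda(M-X)\in\partial\|X\|_*. \tag{5}$$

By strict convexity of the square, all minimizers have the same entries on $\Lambda$, and hence the same nuclear norm.

For $r\ge2$ put $d=r-1$, and let $\omega$ be the uniform probability measure on $S^d\subset\mathbb R^r$. Positive constants $c,C$ in estimates depend only on $r$. Let $G_k$ be the Gegenbauer polynomial of degree $k$ and index $\lambda=(d-1)/2$, normalized by $G_k(1)=1$. Then $|G_k|\le1$ on $[-1,1]$. For $d=1,2,3$, respectively,

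$$G_k(\cos\theta)=\cos k\theta,\qquad G_k=\text{the Legendre polynomial},\qquad G_k(\cos\theta)=\frac{\sin(k+1)\theta}{(k+1)\sin\theta}.$$

For $f=\sum_kf_kG_k$ write $\|f\|_A=\sum_k|f_k|$.

**Lemma 2** ([14,15]).

(i) *There are maps $\Phi_k$ from $S^d$ to unit vectors such that $G_k(\langle u,v\rangle)=\langle\Phi_k(u),\Phi_k(v)\rangle$.*

(ii) *Let $K(u,v)=\langle\alpha(u),\beta(v)\rangle$, with vector-valued $\alpha,\beta\in L^2(\omega)$. Let $\overline K(t)$ be the mean of $K(Ou,Ov)$ over all orthogonal matrices $O$, where $\langle u,v\rangle=t$. Then $\|\overline K\|_A\le\|\alpha\|_{L^2}\|\beta\|_{L^2}$.*

(iii) *If $d\ge2$, $k\ge1$, $0\le p\le r$ and $|t|\le1/2$, then $|G_k^{(p)}(t)|\le Ck^{p-\lambda}$.*

Part (i) is the addition formula. For (ii), the Funk–Hecke formula gives $\overline K=\sum_k\langle\alpha_k,\beta_k\rangle_{L^2}G_k$, where $\alpha_k,\beta_k$ are the harmonic components of degree $k$. Part (iii) follows from three facts about the usual Gegenbauer polynomials: $C_k^\lambda(t)=O(k^{\lambda-1})$ for $|t|\le1/2$, $C_k^\lambda(1)\asymp k^{2\lambda-1}$, and $(C_k^\lambda)'=2\lambda C_{k-1}^{\lambda+1}$.

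**Lemma 3** ([16,17]). *Let $d\ge2$, $t_0\in[-1,1]$, $0<\delta\le1$ and $H_u=\{v\in S^d:\langle u,v\rangle>t_0\}$. Let $\mu$ be a Borel probability measure on $S^d$. If $U\subset S^d$ is finite and $\mu(H_u\triangle H_{u'})>\delta$ for all distinct $u,u'\in U$, then $|U|\le C\delta^{-d}$.*

This is a case of Haussler's packing lemma. In the form of [17, Lemma 5.14], it says that a set system with $O(q^d)$ traces on any $q$ points has only $O(\delta^{-d})$ members that pairwise differ on more than a fraction $\delta$ of a finite ground set. After stereographic projection of $u$, our traces are determined by the signs of $q$ quadratic polynomials in $d$ variables, so there are $O(q^d)$ of them [18, Theorem 6.2.1]. One takes a large sample from $\mu$ as the ground set.

## 3. Main Results

We use the following definitions.

- ► A bipartite graph is *admissible* if each block is an edge, a cycle, or a $K_{2,q}$ with $q\ge3$ whose spokes have no neighbors outside that block.
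- ► The *price of nonnegativity* $\rho_r(n)$ is the supremum of $\min_{\mathcal C}F/\min F$ over all instances of (1) with at most $n$ columns and $\mathcal P_\Lambda M\ne0$ in which $F$ has an unconstrained minimizer of rank at most $r$.
- ► $\kappa_r(n)$ is the supremum of $\|X^+\|_*/\|X\|_*$ over nonzero matrices of rank at most $r$ with at most $n$ columns.

The number of rows is unrestricted in both suprema.

**Remark 1.** Since $M\in\mathcal C$, we have $|X^+_{ij}-M_{ij}|\le|X_{ij}-M_{ij}|$. Also, $\|X^+\|_*\le\sqrt n\,\|X\|_F$. Hence

$$1\le\rho_r(n)\le\kappa_r(n)\le\sqrt n. \tag{6}$$

**Theorem 1.** *Fix a mask with graph $\Gamma$, and fix $\tau>0$.*

(i) *Condition (4) holds for every $M\in\mathcal C$ if and only if $\Gamma$ is admissible.*

(ii) *Problem (2) has a nonnegative solution for every $M\in\mathcal C$ if and only if each component of $\Gamma$ is admissible or complete bipartite.*

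**Proof.** *Step 1: a construction on admissible graphs.* Let unit vectors $u_v$ be given on the vertices of a connected admissible graph. We construct unit vectors $w_v$ such that

$$\langle w_i,w_j\rangle=\langle u_i,u_j\rangle^+\ \text{ on edges},\qquad\langle w_i,w_j\rangle\ge0\ \text{ for every row }i\text{ and column }j. \tag{7}$$

The truncated angle $D(v,v')=\min\{\pi/2,\angle(u_v,u_{v'})\}$ is a pseudometric, and its cosine is $\langle u_v,u_{v'}\rangle^+$.

Suppose that $\alpha,\beta,\phi\in[0,\pi/2]$ satisfy the triangle inequalities, and that $w,w'$ are unit vectors at angle $\phi$. With a new coordinate vector $e$, there is a unit vector $xw+yw'+ze$ at angles $\alpha$ and $\beta$ from $w$ and $w'$. For $\phi>0$, take

$$x=\frac{\cos\alpha-\cos\beta\cos\phi}{\sin^2\phi},\quad y=\frac{\cos\beta-\cos\alpha\cos\phi}{\sin^2\phi},\quad z=\frac{\sqrt{(\cos\phi-\cos(\alpha+\beta))(\cos(\alpha-\beta)-\cos\phi)}}{\sin\phi}.$$

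For $\phi=0$, take $(x,y,z)=(\cos\alpha,0,\sin\alpha)$. If $\phi\ge\max\{\alpha,\beta\}$, all three coefficients are nonnegative.

We first treat a single block. An edge is immediate. For $K_{2,q}$, place the hubs at their truncated angle and insert each spoke by the construction above. Only two spokes can then have a negative inner product.

For a cycle we reprove a known completion fact (compare [3,4]). Let $L$ be the largest truncated edge angle and let $\theta_1,\dots,\theta_\ell$ be the others, in order. Then $\max_s\theta_s\le L\le\min\{\pi/2,\sum_s\theta_s\}$. We claim that any such angles are realized by entrywise nonnegative unit vectors. This is clear for $\ell=1$. For $\ell\ge2$, replace $\theta_1,\theta_2$ by $\phi=\min\{\theta_1+\theta_2,L\}$, apply induction, and insert the omitted vertex. Its vector is nonnegative because $\phi\ge\max\{\theta_1,\theta_2\}$.

Now attach the blocks one at a time. At a cut vertex $a$, identify the two copies of $w_a$, and put their orthogonal complements in mutually orthogonal spaces. An old vertex $v$ and a new vertex $v'$ then satisfy $\langle w_v,w_{v'}\rangle=\langle w_v,w_a\rangle\langle w_a,w_{v'}\rangle$. Spokes are not cut vertices, so a negative inner product can occur only between two spokes of one block. These lie on the same side of the bipartition, which proves (7).

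*Step 2: sufficiency.* Let $X$ minimize $F$ or solve (2). Take an optimal factorization $p_v=|p_v|u_v$ from Lemma 1, with unit vectors $u_v$. Apply Step 1 to each admissible component. In case (ii), keep $w_v=u_v$ on the remaining components, where all entries of $X$ are observed and hence nonnegative. Put different components in orthogonal spaces, and set $Z_{ij}=|p_i||p_j|\langle w_i,w_j\rangle$. Then

$$Z\in\mathcal C,\qquad\mathcal P_\Lambda Z=\mathcal P_\Lambda X^+,\qquad\|Z\|_*\le\|X\|_*.$$

Thus $Z$ is also optimal.

*Step 3: obstructions.* Call a bipartite graph an *obstruction* if it is

- (O1) a theta graph other than $K_{2,3}$, or
- (O2) $K_{2,3}$ with one further vertex, adjacent to one or two of the spokes.

We show that a connected bipartite graph with no induced obstruction is admissible or complete bipartite.

Let $B$ be a block that is neither an edge nor a cycle. It contains a theta graph. Choose one with the fewest vertices. A chord with both ends on one path would give a smaller theta graph. A chord between interior vertices of different paths would give a subdivision of $K_4$. Some edge of that $K_4$ is subdivided, since there are no triangles, and deleting its interior would again leave a smaller theta graph. The chosen theta graph is therefore induced, so it is $K_{2,3}$.

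Extend it to a maximal complete bipartite subgraph with sides $A,S$, where $|A|\ge2$ and $|S|\ge3$. An outside vertex with a neighbor in $S$ also has a non-neighbor in $S$, by maximality, and so yields (O2). Hence there is no such vertex. If $|A|\ge3$, the same holds for $A$, and the whole graph is complete bipartite.

Suppose that $A=\{a,b\}$. If $B$ has a vertex outside $A\cup S$, then 2-connectivity gives a path from $a$ to $b$ avoiding $S$. A shortest such path has length at least four, by maximality. Together with two vertices of $S$ it induces (O1). So $B$ has the form required for admissibility.

*Step 4: data on an obstruction.* Let $\Gamma$ be an obstruction. We construct $X\notin\mathcal C$, positive on $\Lambda$, and $Y=\mathcal P_\Lambda Y\in\partial\|X\|_*$, such that

$$\mathcal P_\Lambda X'=\mathcal P_\Lambda X\ \text{ and }\ \|X'\|_*\le\|X\|_*\quad\Longrightarrow\quad X'=X. \tag{8}$$

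We use the stress matrix method of rigidity theory [19,20].

Let $a,b$ be the ends of the theta graph and $Q_1,Q_2,Q_3$ its paths. In case (O1), number the paths so that $Q_1$ has an interior vertex $x$ and $Q_3$ has at least two interior vertices. Choose one of the latter, $y$, on the side opposite to $x$. In case (O2), let $y$ be the further vertex. Number the paths so that $y$ is adjacent to the middle vertex $y'$ of $Q_3$, but not to the middle vertex $x$ of $Q_1$.

Assign angles $\varphi_v$ as follows.

- Along $Q_2$ they increase strictly from $\varphi_a=\pi/4$ to $\varphi_b=3\pi/8$.
- On the interior of $Q_1$ they lie in $(-\pi/8,0)$ and decrease strictly in the direction from $a$ to $b$.
- On the interior of $Q_3$ they lie in $(5\pi/8,3\pi/4)$ and increase strictly in the direction from $b$ to $a$.
- In case (O2), $\varphi_y=\varphi_{y'}$.

Put $e_v=(\cos\varphi_v,\sin\varphi_v)$. Then $\langle e_v,e_{v'}\rangle>0$ on every edge, while $\langle e_x,e_y\rangle<0$.

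Define $E_\theta(\xi,\xi')=((\xi^2+\xi'^2)\cos\theta-2\xi\xi')/\sin\theta$. For $\alpha,\beta>0$ with $\alpha+\beta<\pi$, expansion gives

$$E_\alpha(\xi,\xi')+E_\beta(\xi',\xi'')-E_{\alpha+\beta}(\xi,\xi'')=\frac{(\xi'\sin(\alpha+\beta)-\xi\sin\beta-\xi''\sin\alpha)^2}{\sin\alpha\sin\beta\sin(\alpha+\beta)}. \tag{9}$$

Each of the cycles $Q_1\cup Q_2$ and $Q_2\cup Q_3$ can be listed in cyclic order as $0,1,\dots,\ell$ with increasing angles. Associate with it the quadratic form

$$\sum_{s=1}^{\ell}E_{\varphi_s-\varphi_{s-1}}(\xi_{s-1},\xi_s)-E_{\varphi_\ell-\varphi_0}(\xi_0,\xi_\ell).$$

This is the sum of (9) over the triples $(0,s,s+1)$ with $1\le s<\ell$. It is therefore nonnegative, and it vanishes exactly when $\xi_v=\langle h,e_v\rangle$ on the cycle for some $h\in\mathbb R^2$.

Let $\Omega$ be the symmetric matrix of the sum of the two forms, with $(\xi_y-\xi_{y'})^2$ added in case (O2). It is positive semidefinite, and its off-diagonal entries are supported on edges. Both cycles contain $a$ and $b$, so

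$$\ker\Omega=\{(\langle h,e_v\rangle)_v:\ h\in\mathbb R^2\}.$$

This kernel contains no coordinate vector, so every $\Omega_{vv}$ is positive. Set

$$X_{ij}=\sqrt{\Omega_{ii}\Omega_{jj}}\,\langle e_i,e_j\rangle,\qquad Y_{ij}=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}.$$

For any factorization $X'_{ij}=\langle p_i,p_j\rangle$, write $p_v=\sqrt{\Omega_{vv}}\,e'_v$. Then

$$\sum_v|p_v|^2-2\langle Y,X'\rangle=\sum_{v,v'}\Omega_{vv'}\langle e'_v,e'_{v'}\rangle\ge0, \tag{10}$$

with equality exactly when $e'_v=Te_v$ for a linear map $T$. By Lemma 1, $\langle Y,X'\rangle\le\|X'\|_*$ for all $X'$, with equality at $X$. Hence $Y\in\partial\|X\|_*$.

If $X'$ satisfies the hypotheses of (8), an optimal factorization of $X'$ gives equality in (10). The matrix $W=T^{\top}T-I$ then satisfies $\langle We_v,e_{v'}\rangle=0$ on every edge. Each of $a,b$ has two neighbors with linearly independent vectors, so $We_a=We_b=0$. Thus $W=0$ and $X'=X$.

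By (8), $X$ is the only solution of (2) for the nonnegative data $\mathcal P_\Lambda X$. For large $t>0$, the data $M=t\mathcal P_\Lambda X+\tau Y$ are also nonnegative. By (5) and (8), $tX$ is then the only minimizer of $F$. So both properties in the theorem fail on every obstruction.

*Step 5: necessity.* Both properties pass to induced subgraphs. To see this, extend the data on a submatrix by zeros. Padding a solution of the small problem by zeros preserves its value, and restricting a solution of the large problem does not increase its value. So a nonnegative solution of the large problem restricts to a solution of the small one.

Steps 3 and 4 now prove (ii). For (i) it remains to exclude $K_{3,3}$, since every complete bipartite graph without it is admissible. The matrix

$$M_0=\begin{pmatrix}0&1&0\\1&2&2\\0&2&1\end{pmatrix}$$

has eigenvalues $2\pm\sqrt3$ and $-1$, the last with eigenvector $w=(1,-1,1)^\top$. All singular values of $M=4\tau M_0$ exceed $\tau$. By Lemma 1, the only minimizer of $F$ for the full mask is $M-\tau(I-\frac23ww^\top)$. Its $(1,1)$ entry is $-\tau/3$. $\square$

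The next result measures how badly (4) can fail.

**Theorem 2.** *The following hold, and they remain true with $\kappa_r$ in place of $\rho_r$.*

(i) $\rho_1(n)=1$.

(ii) $\displaystyle\sup_n\rho_2(n)=\lim_{n\to\infty}\rho_2(n)=\frac12+\frac2\pi$.

(iii) $\displaystyle\sup_n\rho_3(n)=\lim_{n\to\infty}\rho_3(n)=\frac32$.

(iv) $\displaystyle\rho_4(n)=\frac{\ln n}{3\pi}+O(1)$.

(v) *For each $r\ge5$, $\ c\,n^{\frac{r-4}{2r-2}}\le\rho_r(n)\le C\,n^{\frac{r-4}{2r-2}}$, with $c,C>0$ depending only on $r$.*

**Proof.** Both quantities are nondecreasing in $n$. By (6), it suffices to bound $\kappa_r$ from above and $\rho_r$ from below, for large $n$. If $X$ has rank one, its entrywise absolute value $|X|$ has the same nuclear norm, and $X^+=(X+|X|)/2$. This proves (i).

*Step 1: upper bounds for $r=2,3$.* Let $\|X\|_*=1$ and $\operatorname{rank}X\le r$. By Lemma 1,

$$X_{ij}=a_ib_j\langle u_i,v_j\rangle,\qquad u_i,v_j\in S^d,\qquad a_i,b_j\ge0,\qquad\sum_ia_i^2=\sum_jb_j^2=1.$$

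For a function $f$ on $[-1,1]$, let $f[X]$ have entries $a_ib_jf(\langle u_i,v_j\rangle)$. The function $t^+$ gives $X^+$. By Lemmas 1 and 2(i),

$$\|f[X]\|_*\le\|f\|_A. \tag{11}$$

The classical Fourier and Legendre expansions are

$$t^+=\frac1\pi+\frac t2+\frac2\pi\sum_{k\ge1}\frac{(-1)^{k+1}}{4k^2-1}G_{2k}(t)\qquad(d=1),$$

$$t^+=\frac14+\frac t2+\frac12\sum_{k\ge1}(-1)^{k+1}(4k+1)\frac{(2k-3)!!}{(2k+2)!!}G_{2k}(t)\qquad(d=2).$$

The first has norm $\frac12+\frac2\pi$. For the second, let $q_k=(2k-3)!!/(2k)!!$ be the Taylor coefficients of $1-\sqrt{1-x}$. Then $\sum_{k\ge1}q_k=1$, $q_1=\frac12$, and $(4k+1)(2k-3)!!/(2k+2)!!=q_k+q_{k+1}$. The norm is therefore $\frac14+\frac12+\frac12\cdot\frac32=\frac32$.

*Step 2: upper bounds for $r\ge5$.* For any $d\ge2$, let $\chi_{t_0}$ be the indicator of $\{t>t_0\}$. We show that the singular values satisfy, uniformly in $t_0$,

$$s_l(\chi_{t_0}[X])\le Cl^{-\frac12-\frac1{2d}},\qquad s_l(X^+)\le Cl^{-\frac12-\frac3{2d}}. \tag{12}$$

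We use nets of the kind constructed in [10,11]. Let $\nu$ put mass $b_j^2$ at $v_j$ for each $j$, and let $\mu=(\nu+\omega)/2$. Choose a maximal subset of $\{u_i\}$ that is $\delta$-separated as in Lemma 3. It has at most $C\delta^{-d}$ points. For each $i$ it contains a point $u'_i$ such that $H_{u_i}\triangle H_{u'_i}$ has measure at most $2\delta$ for both $\nu$ and $\omega$.

The matrix with entries $a_ib_j\chi_{t_0}(\langle u'_i,v_j\rangle)$ has rank at most $C\delta^{-d}$. Its squared Frobenius distance from $\chi_{t_0}[X]$ is at most $2\delta$.

When $t_0=0$ we have $\omega(H_u\triangle H_{u'})=\angle(u,u')/\pi$, so $|u_i-u'_i|\le2\pi\delta$. Hence $|\langle u_i,v_j\rangle|\le2\pi\delta$ whenever $v_j\in H_{u_i}\triangle H_{u'_i}$. The matrix with entries $X_{ij}\chi_0(\langle u'_i,v_j\rangle)$ has rank at most $rC\delta^{-d}$, and its squared distance from $X^+$ is at most $8\pi^2\delta^3$.

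An approximation of rank at most $l/2$ with Frobenius error $\varepsilon$ gives $s_l\le\varepsilon\sqrt{2/l}$. Taking $\delta$ to be a suitable multiple of $l^{-1/d}$ proves (12) for large $l$. For bounded $l$, use that both matrices have Frobenius norm at most $1$. Summing (12) over $l\le n$ gives the upper bound in (v), because $\frac12-\frac3{2d}=\frac{r-4}{2r-2}$.

*Step 3: the upper bound for $r=4$.* Let $h(\theta)=(\cos\theta)^+\sin\theta$. Then

$$h(\theta)=\sum_{l\ge1}h_l\frac{\sin l\theta}{l},\qquad h_l=\frac2\pi\int_0^{\pi/2}\cos2\theta\cos l\theta\,d\theta.$$

Here $h_2=\frac12$, the other even coefficients vanish, and $|h_l|=2l/(\pi|l^2-4|)$ for odd $l$. Put $\varepsilon=n^{-1/3}\le\frac12$ and

$$f=\sum_{l\ge1}h_l\frac{2\sin l\varepsilon}{l\sin2\varepsilon}\,G_{l-1},\qquad\text{so that}\qquad f(\cos\theta)\sin\theta=\frac1{\sin2\varepsilon}\int_{\theta-\varepsilon}^{\theta+\varepsilon}h.$$

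The first formula gives

$$\|f\|_A\le\frac{2\varepsilon}{\sin2\varepsilon}\sum_l|h_l|\min\Big\{1,\frac1{l\varepsilon}\Big\}=\frac1\pi\ln\frac1\varepsilon+O(1).$$

The second shows that $R=t^+-f$ vanishes for $|t|\ge\sin\varepsilon$ and is Lipschitz with an absolute constant. Hence $\int|R'|\le C\varepsilon$. Since $R[X]=\int R'(t_0)\chi_{t_0}[X]\,dt_0$, the first estimate in (12) gives $\|R[X]\|_*\le C\varepsilon n^{1/3}=C$. With (11), this yields $\kappa_4(n)\le(\ln n)/(3\pi)+O(1)$.

*Step 4: reduction of the lower bounds to one variable.* Write $\rho=\rho_r(n)$. We claim that, for $\eta=Cn^{-1/d}$ with a suitable $C$, there is a function $g=\sum_kg_kG_k$ such that

$$\|t+g\|_A\le\rho+\eta,\qquad g=0\ \text{ on }[\eta,1],\qquad g(t)\ge(-t-\eta)^+\ \text{ on }[-1,1]. \tag{13}$$

Choose a maximal $\eta/2$-separated set $u_1,\dots,u_N\in S^d$. The constant in $\eta$ is chosen so that $N\le n$. Partition $S^d$ into nearest-point cells $S_i$. For $u\in S_i$ put $\hat u=u_i$, so that $|\hat u-u|\le\eta/2$. Set

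$$a_i=\sqrt{\omega(S_i)}>0,\qquad X_{ij}=a_ia_j\langle u_i,u_j\rangle,\qquad\Lambda=\{(i,j):X_{ij}\ge0\},\qquad M=X^++\tau I.$$

The matrix $X$ is positive semidefinite, with trace $1$ and rank at most $r$. The mask contains the diagonal, so $\mathcal P_\Lambda(M-X)=\tau I$. Since $I\in\partial\|X\|_*$, condition (5) shows that $X$ minimizes $F$, with value $\tau+N\tau^2/2$.

By the definition of $\rho$, there is $Z_\tau\in\mathcal C$ with $F(Z_\tau)\le\rho(\tau+N\tau^2/2)$. As $\tau\downarrow0$ these matrices are bounded, and any cluster point $Z$ satisfies

$$Z\in\mathcal C,\qquad\mathcal P_\Lambda Z=\mathcal P_\Lambda X,\qquad\|Z\|_*\le\rho.$$

Define $K_Z(u,v)=Z_{ij}/(a_ia_j)$ on $S_i\times S_j$, and likewise $K_X(u,v)=\langle\hat u,\hat v\rangle$. An optimal factorization of $Z$ and Lemma 2(ii) give $\|\overline{K_Z}\|_A\le\|Z\|_*$. The identity

$$K_X(u,v)-\langle u,v\rangle=\langle\hat u-u,\hat v\rangle+\langle u,\hat v-v\rangle$$

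gives both $|K_X(u,v)-\langle u,v\rangle|\le\eta$ and $\|\overline{K_X}-t\|_A\le\eta$. Moreover, $K_Z-K_X$ vanishes where $K_X\ge0$, and is at least $-K_X$ elsewhere. So $g=\overline{K_Z}-\overline{K_X}$ satisfies (13). From now on $\eta$ is small, and in particular $\|g\|_A\le\rho+2$.

*Step 5: the lower bound for $r=2$.* Put $f=t+g=\sum_kf_kG_k$. The functional $2f_0+f_1-f(\eta)$ takes the value $1$ on $G_0$, the value $1-\eta$ on $G_1$, and the value $-G_k(\eta)$ on $G_k$ for $k\ge2$. It is therefore bounded by $\|f\|_A$. Since $f\ge t^+-\eta$ and $f(\eta)=\eta$,

$$\rho+\eta\ge\frac2\pi\int_0^\pi f(\cos\theta)(1+\cos\theta)\,d\theta-\eta\ge\frac12+\frac2\pi-3\eta.$$

This proves (ii).

*Step 6: the lower bound for $r=3$.* Here $g_k=\frac{2k+1}2\int_{-1}^1gG_k\,dt$. The Legendre generating function gives, with the principal branch,

$$\sum_kg_k\zeta^k=\frac12\int_{-1}^{\eta}g(t)\frac{1-\zeta^2}{(1-2\zeta t+\zeta^2)^{3/2}}\,dt,\qquad|\zeta|<1.$$

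Let $\theta=\arccos2\eta$, and let $\zeta\to e^{i\theta}$ radially. Then $1-2\zeta t+\zeta^2\to e^{i\theta}(4\eta-2t)$, which is bounded away from zero for $t\le\eta$. Taking real parts gives

$$-\sum_kg_k\cos k\theta=\int_{-1}^{\eta}g(t)\frac{\sin\theta\sin(\theta/2)}{(4\eta-2t)^{3/2}}\,dt.$$

Define

$$y_0=1,\qquad y_1=1-\cos\theta,\qquad y_3=-\tfrac17-\cos3\theta,\qquad y_k=-\cos k\theta\ \text{ otherwise}.$$

For small $\eta$, all $|y_k|\le1$. Pairing these numbers with the coefficients of $t+g$ gives

$$\rho+\eta\ge y_1+2g_0+g_1-\tfrac17g_3-\sum_kg_k\cos k\theta=1-2\eta+\int_{-1}^{\eta}g\,\psi_\eta\,dt,$$

where

$$\psi_\eta(t)=\frac{\sin\theta\sin(\theta/2)}{(4\eta-2t)^{3/2}}+1+\frac94t-\frac54t^3.$$

The fraction is at least $\frac14-o(1)$, uniformly on $[-1,\eta]$. The minimum of the cubic on $[-1,1]$ is $1-\frac32\sqrt{3/5}>-\frac15$. Hence $\psi_\eta\ge0$ on $[-1,\eta]$ for small $\eta$. By (13) and Fatou's lemma, with $s=-t$,

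$$\lim_{n\to\infty}\rho_3(n)\ge1+\int_0^1s\Big(\frac14s^{-3/2}+1-\frac94s+\frac54s^3\Big)ds=\frac32.$$

This proves (iii).

*Step 7: the lower bound for $r=4$.* Put

$$H(\theta)=g(\cos\theta)\sin\theta=\sum_{l\ge1}g_{l-1}\frac{\sin l\theta}{l},\qquad\theta_0=\arccos\eta>1.$$

Since $H$ vanishes on $[0,\theta_0]$, for $0<s\le1$ we have

$$H(\theta_0+s)=H(\theta_0+s)+H(\theta_0-s)-2H(\theta_0)\le\sum_l|g_{l-1}|\frac{2(1-\cos ls)}{l}.$$

By (13), the left side is at least $\frac12\sin2s-C\eta$. Divide by $s^2$ and integrate over $[\eta,1]$. Since $\int_0^\infty2(1-\cos ls)/(ls^2)\,ds=\pi$, we obtain

$$\ln(1/\eta)-C\le\pi\|g\|_A\le\pi(\rho+2).$$

As $\eta=Cn^{-1/3}$, this proves (iv).

*Step 8: the lower bound for $r\ge5$.* Let $\Delta$ be the $r$-th forward difference with step $3\eta$, evaluated at $-2\eta$. Its nodes are $-2\eta,\eta,4\eta,\dots$, and they lie in $[-\frac12,\frac12]$ for large $n$. By (13), $|\Delta g|=g(-2\eta)\ge\eta$.

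We have $\Delta G_0=0$. For $k\ge1$, Lemma 2(iii) with $p=0$ and $p=r$ gives

$$|\Delta G_k|\le Ck^{-\lambda}\min\{1,(k\eta)^r\}\le C\eta^\lambda,$$

because $0<\lambda\le r$. Therefore

$$3\rho\ge\|g\|_A\ge c\,\eta^{1-\lambda}\asymp n^{\frac{d-3}{2d}}=n^{\frac{r-4}{2r-2}}.$$

This proves (v). $\square$

**Remark 2.** Theorem 2 also holds for exact completion, with the ratio of the optimal values of (2) with and without the constraint $X\in\mathcal C$. The upper bounds follow from the feasibility of $X^+$. For the lower bounds, the matrix $X$ in Step 4 solves (2) for the data $X^+$, since every completion has trace $1$.

**Open Problem:** Does $n^{-(r-4)/(2r-2)}\rho_r(n)$ converge for each $r\ge5$, and if so, to what limit?

Taking $r$ arbitrarily large in Theorem 2(v) and using (6) gives the following.

**Corollary 1.** *With no restriction on the rank, the supremum of $\min_{\mathcal C}F/\min F$ over instances with at most $n$ columns and $\mathcal P_\Lambda M\neq0$ is $n^{1/2-o(1)}$.*

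## 4. Applications

### 4.1. Image Inpainting by the Common-Point Algorithm

For (3), the parameter conditions of [1] are:

(A1) $\beta_k$ and $\gamma_k$ stay in a compact subset of $(0,1)$;

(A2) $\alpha_k\ge0$ and $\sum_k\alpha_k<\infty$;

(A3) $\sigma_k\in(0,2)$ and $\sigma_k\to\sigma\in(0,2)$.

By [1, Theorem 1], these conditions and (4) imply that $z^k$ converges to a point of $\Theta$. Condition (4) is also necessary.

**Theorem 3.** *Assume (A1)–(A3), and fix any starting points. The sequence (3) converges to a point of $\mathcal C$ if and only if $\Theta\ne\emptyset$. Consequently, it converges to a solution of (1) for every $M\in\mathcal C$ if and only if $\Gamma$ is admissible.*

**Proof.** Sufficiency is the result just quoted. Conversely, suppose that $z^k\to z\in\mathcal C$. Pass to a subsequence along which $\beta_k\to\beta$ and $\gamma_k\to\gamma$, with both limits in $(0,1)$. Put $u=\mathcal U_\sigma z$. Taking limits in (3) gives

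$$z=(1-\gamma)u+\gamma\big((1-\beta)z+\beta u\big)^+.$$

If $u_{ij}>z_{ij}$, the corresponding entry on the right exceeds $z_{ij}$. If $u_{ij}<z_{ij}$, that entry is less than $z_{ij}$, because $z_{ij}\ge0$. Hence $u=z$, so $z$ minimizes $F$ and $z\in\Theta$. Every point of $\Theta$ solves (1), so the last assertion follows from Theorem 1(i). $\square$

In an admissible graph, a block with $s$ vertices has at most $2(s-1)$ edges. An admissible mask therefore has fewer than $2(m+n)$ pixels. Moreover, the set of images satisfying (4) is closed, since minimizers stay bounded for bounded data and their limits are minimizers. This gives the next statement.

**Corollary 2.** *Suppose that a mask contains at least $2(m+n)$ pixels, or a fully observed $3\times3$ submatrix. Then, for every $\tau>0$, there is a nonempty relatively open set of images in $\mathcal C$ for which no sequence (3) satisfying (A1)–(A3) converges to a feasible point of (1).*

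This does not contradict the convergence theorem in [1], and it makes no claim about the particular test image used there.

### 4.2. Image Inpainting Followed by Projection

One can instead minimize $F$ without the constraint and project the result once. If the minimizer $X$ has rank at most $r$, then

$$\min_{\mathcal C}F\le F(X^+)\le\kappa_r(n)\min F.$$

For $r\le3$ this loses at most a factor $3/2$, for every mask and image size. Theorem 2 shows that no other way of producing a nonnegative image has a better worst-case guarantee relative to $\min F$. This holds asymptotically, including the constant, for $r\le4$, and up to a factor depending only on $r$ for $r\ge5$.

## 5. Conclusions

The common-point hypothesis for nuclear norm inpainting holds for all nonnegative images exactly on the admissible masks. These are also exactly the masks on which iteration (3), under (A1)–(A3), always solves the constrained problem. Over all masks, the worst-case price of nonnegativity is at most $3/2$ up to rank three, grows logarithmically in rank four, and grows polynomially in every higher fixed rank.
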